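\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Single Trajectory Error Bound\\ for Nonparametric Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ziemann, Sandberg and Matni bounded the expected error of nonparametric least squares on a single trajectory in terms of supremum norm metric entropy and two subgaussian parameters. We give a self-contained proof of their theorem in about one page, under the same hypotheses and with three of its constants reduced. The idea is to regard the noise and the estimator as vectors in one inner product space, in which the expectation over the sample has already been taken. There, the noise is nearly orthogonal to every data-dependent function that takes few values. This one inequality handles all scales of the function class, and the training error is then read off from a quadratic inequality. The proof uses no mutual information, no offset process, no localization and no truncation of the chain.
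\end{abstract}

\section{Introduction}

We study regression in the time-series model
\begin{align}
\label{eq:model}
y_t=f_\star(x_t)+w_t,\qquad t=0,\dots,T-1,
\end{align}
in which a learner sees one trajectory of pairs $(x_t,y_t)$ and knows only that $f_\star$ lies in a class $\F$. When $y_t=x_{t+1}$, this is the problem of identifying the nonlinear dynamics $x_{t+1}=f_\star(x_t)+w_t$.

\citet{zsm} bounded the error of the least squares estimator (LSE) in this model by the metric entropy of $\F$. They deduced that stable systems can be learned at the nonparametric rates known for independent data. Their proof combines information-theoretic decoupling \citep{russo,xu} with a martingale form of offset complexity \citep{rakhlin,liang}. Here we prove their main theorem without either tool.

\paragraph{Problem Formulation}
The setting is that of \citet{zsm}.\footnote{Numbered statements from that paper refer to the arXiv version, 2202.08311.} The covariates $x_t$ lie in $\mathsf X\subset\mathbb R^{d_x}$ and the outputs $y_t$ in $\mathbb R^{d_y}$. For some filtration $\{\mathcal F_t\}_{t\ge-1}$, the covariate $x_t$ is $\mathcal F_{t-1}$-measurable, while the noise $w_t$ is $\mathcal F_t$-measurable, conditionally centered and conditionally $\sigma_w^2$-subgaussian:
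\begin{align}
\label{eq:noise}
\E\left[\exp\langle v,w_t\rangle \,\middle|\, \mathcal F_{t-1}\right]\le\exp\left(\sigma_w^2\|v\|_2^2/2\right)\qquad\text{for all }v\in\mathbb R^{d_y}.
\end{align}
The class $\F$ is a metric space under $\rho(f,g)=\sup_{x\in\mathsf X}\|f(x)-g(x)\|_2$. The LSE is
\begin{align}
\label{eq:lse}
\hat f\in\argmin_{f\in\F}\ \frac1T\sum_{t=0}^{T-1}\|y_t-f(x_t)\|_2^2 .
\end{align}
Its error is $\E\|\hat f(\xi)-f_\star(\xi)\|_2$. The test point $\xi$ is independent of everything else, and its law $\nu$ is the average of the laws of $x_0,\dots,x_{T-1}$.

\subsection{Contributions}

Our contribution is a simpler proof of Theorem~1 of \citet{zsm}. It rests on Lemma~\ref{lem:angle}, which says, informally, that every data-dependent function $h$ satisfies
\begin{multline*}
\text{mean correlation of $h$ with the noise}\\
\le \text{noise level}\times\sqrt{\min\left\{\text{dimension},\ \frac{2\log(\text{number of values of }h)}{\text{trajectory length}}\right\}}\times\text{size of }h .
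\end{multline*}
Two features of this inequality do the work. First, the size of $h$ is its root mean square over both time and the sample. For a coarse quantization of $\hat f-f_\star$, this is essentially the number that we want to bound. We therefore get the fast rate without localizing and without taking a supremum over $\F$. Second, the minimum keeps the inequality useful at arbitrarily fine scales, even where the entropy is infinite. The chain of quantizations therefore never has to be stopped. Three ranges of scales that needed separate arguments become a single sum, as the following table shows.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.7cm}p{7.6cm}p{3.2cm}}
\hline
Step & \citet{zsm} & This paper\\
\hline
Optimality of $\hat f$ & Supremum of an offset process (their Lemma 1) & Expanding a square\\
Coarsest scale & Offset maximal inequality, then reduction to a ball around $f_\star$ (their Lemmas 2--4) & Lemma~\ref{lem:angle}\\
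Middle scales & A second maximal inequality (their Lemma 5), with chaining cited from \citet{wainwright} & Lemma~\ref{lem:angle}\\
Finest scales & Truncation and a separate estimate (their Lemma 4) & Lemma~\ref{lem:angle}\\
Generalization & Donsker--Varadhan formula and mutual information (their Lemma 6 and Proposition 3) & Lemma~\ref{lem:select}, which also proves Lemma~\ref{lem:angle}\\
\hline
\end{tabular}
\end{center}

\noindent The only inequalities that we import are those of Jensen and Cauchy--Schwarz.

\subsection{Further Related Work}

The later treatments of the training error in model \eqref{eq:model} that we know of keep the offset process. \citet{zt} use the offset complexity bound of \citet{zsm} and state it with an additional term $\gamma^2$, where $\gamma$ is the coarsest scale. \citet[Theorem G.3]{scampicchio} give a detailed proof of such a bound, following Ziemann's thesis, by splitting the supremum into several terms that are estimated separately. \citet[Proposition 1]{wang} prove a high probability version for switched systems, again with the additional term. These papers pursue goals beyond Theorem~\ref{thm:main}, such as bounds on the squared risk, which we do not address.

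Each ingredient of our argument has a precedent. Lemma~\ref{lem:select} is proved by the usual Jensen argument for subgaussian maxima \citep[Section 2.5]{blm}, under the exponential moment condition of \citet{pena}. The same calculation gives the finite class offset bounds of \citet{liang} and \citet{zsm}. We differ in keeping the exponential parameter free until the expectation has been taken. Bounds for a randomly selected variable, including the case of unequal deterministic variances, are given by \citet{russo}.

The entropy integral is due to \citet{dudley}. \citet{asadi} chain the output of an algorithm rather than a supremum, an idea that they trace to Fernique. Our capped integrand is a rewriting of the truncated entropy integral, for which see \citet{srebro}. Finally, \citet[Lemma 4]{sh} solves a quadratic inequality for the root mean square training error, with independent Gaussian noise and a net at a single scale. What we add is the observation that, in the form of Lemma~\ref{lem:angle}, one estimate serves at all scales, for martingale noise, and yields the whole theorem with its constants.

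\subsection{Preliminaries and Notation}
\label{sec:prelim}

Logarithms are natural. The functions in $\F$ and the estimator $\hat f$ are taken to be measurable. We write $\N(s)=\N(\F,\rho,s)$ for the least size of a subset of $\F$ that comes within distance $s$ of every element of $\F$, with $\N(s)=\infty$ if no finite subset does. An upper bound with an infinite factor is read as $+\infty$. For each $s>0$ with $\N(s)<\infty$, fix a minimal cover $\F_s$ and let $\hat f_s$ be its element nearest to $\hat f$, breaking ties in a fixed order. If $\N(s)=\infty$, put $\hat f_s=\hat f$. In both cases,
\begin{align}
\label{eq:quant}
\rho(\hat f_s,\hat f)\le s\qquad\text{and}\qquad \hat f_s\text{ takes at most }\N(s)\text{ values in }\F .
\end{align}

Dependence among the covariates enters through $\sigma_T^2=\sigma_T^2(\F,P_\star)$, where $P_\star$ is the law of the trajectory. This is the least constant such that, for all $f,g\in\F$, the average $A=\frac1T\sum_t\|f(x_t)-g(x_t)\|_2$ satisfies
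\begin{align}
\label{eq:sigmaT}
\E\exp\left(\lambda(A-\E A)\right)\le\exp(\lambda^2\sigma_T^2/2)\qquad\text{for all }\lambda\in\mathbb R .
\end{align}
As in \citet{zsm}, it is assumed to be finite.

For square integrable random sequences $u=(u_t)$ and $v=(v_t)$ in $\mathbb R^{d_y}$, define
\begin{align*}
\langle u,v\rangle_{\E}=\frac1T\sum_{t=0}^{T-1}\E\langle u_t,v_t\rangle,\qquad \|u\|_{\E}=\sqrt{\langle u,u\rangle_{\E}} .
\end{align*}
A possibly random function $h$ is identified with its sequence of values $(h(x_t))$ on the \emph{training} trajectory. Thus $\|h\|_{\E}$ is a deterministic number, even when $h$ depends on the data.

We use two standard consequences of \eqref{eq:noise}. It remains true for $\mathcal F_{t-1}$-measurable $v$, by approximation with simple random vectors and Fatou's lemma. It also gives $\|w\|_{\E}\le\sigma_w\sqrt{d_y}$: apply $1+\lambda^2z^2/2\le\cosh\lambda z$ to each coordinate $z$ of $w_t$, take expectations and let $\lambda\to0$.

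\section{Results}

The theorem below bounds the error of the LSE at a fresh test point.

\begin{theorem}
\label{thm:main}
Suppose that $f_\star\in\F$. For all $\delta>0$, $\gamma>0$ and $\alpha\in[0,\gamma]$, the LSE \eqref{eq:lse} obeys
\begin{equation*}
\begin{aligned}
\E\|\hat f(\xi)-f_\star(\xi)\|_2\le{}&\sqrt{\frac{8\sigma_w^2\log\N(\gamma)}{T}+34\,\alpha\sigma_w\sqrt{d_y}+48\frac{\sigma_w}{\sqrt T}\int_\alpha^\gamma\sqrt{\log\N(s)}\,ds}\\
&+2\delta+\sqrt{2\sigma_T^2\log\N(\delta)} .
\end{aligned}
\end{equation*}
\end{theorem}

Theorem~1 of \citet{zsm} is the same statement with $128$, $64$ and $3$ in place of $34$, $48$ and $2$, so it follows at once.\footnote{The constants are worth tracking. Lemma~2 of \citet{zsm} is stated for $\lambda\le1/(2\sigma_w^2)$. For scalar Gaussian noise, however, $\E\exp(\lambda(4aw_0-a^2))=\exp((8\lambda^2\sigma_w^2-\lambda)a^2)$, so only $\lambda\le1/(8\sigma_w^2)$ is admissible. Theorem~\ref{thm:main} shows that their theorem nevertheless holds as printed.} Section~\ref{sec:strategy} explains the proof, and Appendix~\ref{app:main} gives it in full. Balancing the scales recovers their nonparametric rate with explicit constants.

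\begin{theorem}[Nonparametric Rates]
\label{thm:rates}
Suppose in addition that $\log\N(s)\le ps^{-q}$ for all $s>0$, where $p>0$ and $0<q<2$. Then
\begin{align*}
\E\|\hat f(\xi)-f_\star(\xi)\|_2\le\frac{11}{\sqrt{2-q}}\left(\frac{p\sigma_w^2}{T}\right)^{\frac1{2+q}}+4\left(p\sigma_T^2\right)^{\frac1{2+q}} .
\end{align*}
\end{theorem}

This is of order $T^{-1/(2+q)}$ when $\sigma_T^2$ is of order $1/T$. Contraction and mixing conditions for the latter are discussed in \citet[Section 2.1]{zsm}.

\section{Proof Strategy for Theorem~\ref{thm:main}}
\label{sec:strategy}

We start from a form of the subgaussian maximal inequality that charges only for the variance of the selected variable.

\begin{lemma}
\label{lem:select}
Let $X_j$ and $V_j\ge0$, $j=1,\dots,M$, be integrable random variables such that $\E\exp(\lambda X_j-\lambda^2V_j/2)\le1$ for all $j$ and all $\lambda>0$. Then every random index $J$ satisfies
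\begin{align*}
\E X_J\le\sqrt{2\,\E[V_J]\log M}.
\end{align*}
\end{lemma}

Let $r=\|\hat f-f_\star\|_{\E}$ be the root mean square training error. Applied to the cover $\F_\delta$ with $V_j=\sigma_T^2$, Lemma~\ref{lem:select} gives
\begin{align}
\label{eq:gen}
\E\|\hat f(\xi)-f_\star(\xi)\|_2\le r+2\delta+\sqrt{2\sigma_T^2\log\N(\delta)} .
\end{align}
This step is routine, and the substance of the theorem is the bound on $r$.

\subsection{Basic Inequality Analysis}

The LSE fits the data at least as well as $f_\star$, which gives $r^2\le2\langle w,\hat f-f_\star\rangle_{\E}$. So $r$ can be large only if the error is correlated with the noise. A second use of Lemma~\ref{lem:select}, now with random $V_j$, limits this correlation.

\begin{lemma}
\label{lem:angle}
Let $h$ be a random element of $\F-\F$ with $\|h\|_{\E}<\infty$ that takes at most $M$ values, where $M=\infty$ imposes no restriction. Then, however $h$ depends on the data,
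\begin{align*}
\langle w,h\rangle_{\E}\le\sigma_w\sqrt{\min\left\{d_y,\frac{2\log M}{T}\right\}}\ \|h\|_{\E}.
\end{align*}
\end{lemma}

For $M=\N(s)$, the coefficient in Lemma~\ref{lem:angle} is the bounded, nonincreasing function
\begin{align}
\label{eq:kappa}
\kappa(s)=\sigma_w\sqrt{\min\left\{d_y,\frac{2\log\N(s)}{T}\right\}} .
\end{align}
We expand $\hat f-f_\star$ along the quantizations $\hat f_\gamma,\hat f_{\gamma/2},\hat f_{\gamma/4},\dots$ and apply Lemma~\ref{lem:angle} to each term. The first term has norm at most $r+\gamma$, so $r$ reappears on the right, to the first power only. Solving for $r$ gives
\begin{align}
\label{eq:train}
r^2\le4\kappa(\gamma)^2+24\sqrt2\int_0^\gamma\kappa(s)\,ds .
\end{align}
Since Lemma~\ref{lem:angle} is linear in $\|h\|_{\E}$, the first quantization costs $\gamma\kappa(\gamma)$, which the integral absorbs. This is why no term $\gamma^2$ appears. The parameter $\alpha$ plays no part in the argument. It only records where one switches between the two entries of the minimum in \eqref{eq:kappa}.

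\section{Applications}
\label{sec:app}

Neither example below is needed for Theorem~\ref{thm:main}, and both are verified in Appendix~\ref{app:examples}. The first shows that the offset complexity bound used in later work is a by-product of our proof.

\begin{example}
\label{ex:offset}
If $(\F,\rho)$ is separable and $f_\star\in\F$, then for every $\gamma>0$,
\begin{align*}
\E\sup_{h\in\F-f_\star}\frac1T\sum_{t=0}^{T-1}\left(4\langle w_t,h(x_t)\rangle-\|h(x_t)\|_2^2\right)\le4\kappa(\gamma)^2+24\sqrt2\int_0^\gamma\kappa(s)\,ds .
\end{align*}
\end{example}

The second explains why one sum over scales remains. Any proof of Theorem~\ref{thm:main} is also a proof of Dudley's entropy bound, in its form for medians.

\begin{example}
\label{ex:dudley}
Let $K\subset\mathbb R^d$ be a finite set containing $0$, and let $g$ be a standard Gaussian vector. The case $T=1$ of Theorem~\ref{thm:main} implies that, for a universal constant $C$,
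\begin{align*}
\operatorname{median}\Big(\max_{v\in K}\langle g,v\rangle\Big)\le C\int_0^\infty\sqrt{\log\N(K,\|\cdot\|_2,s)}\,ds .
\end{align*}
\end{example}

\section{Discussion}

The single trajectory bound of \citet{zsm} follows from one maximal inequality, one telescoping sum and one quadratic inequality. The first two are what the textbook proof of Dudley's bound uses, and by Example~\ref{ex:dudley} the theorem contains that bound. Temporal dependence adds only the tower property in Lemma~\ref{lem:angle} and the definition of $\sigma_T^2$.

The decoupling estimate of \citet{zsm} says more than \eqref{eq:gen} when the mutual information between estimator and sample is well below $\log\N(\delta)$, but their theorem does not use this extra strength. Our route also keeps the dependence on mixing through $\sigma_T^2$. It would be interesting to find an equally short argument for the results of \citet{zt}, in which mixing affects only a burn-in time.

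\appendix

\section{Proof of Theorem~\ref{thm:main} and its Corollary}
\label{app:main}

\paragraph{Training error}
Put $h=\hat f-f_\star$ and $r=\|h\|_{\E}$. Comparing $\hat f$ with $f_\star$ in \eqref{eq:lse} and taking expectations gives $\|w-h\|_{\E}\le\|w\|_{\E}$. Hence $r$ is finite, and expanding the square gives $r^2\le2\langle w,h\rangle_{\E}$.

Let $\gamma_k=2^{-k}\gamma$. By \eqref{eq:quant},
\begin{align*}
h=(\hat f_{\gamma}-f_\star)+\sum_{k\ge1}(\hat f_{\gamma_k}-\hat f_{\gamma_{k-1}}),
\end{align*}
with convergence in $\|\cdot\|_{\E}$. The first term takes at most $\N(\gamma)$ values and has norm at most $r+\gamma$. The $k$th summand takes at most $\N(\gamma_k)^2$ values and has norm at most $3\gamma_k$. Applying Lemma~\ref{lem:angle} to each term, we get
\begin{align}
\label{eq:chain}
\langle w,h\rangle_{\E}\le\kappa(\gamma)(r+\gamma)+3\sqrt2\sum_{k\ge1}\gamma_k\kappa(\gamma_k)\le\kappa(\gamma)r+6\sqrt2\int_0^\gamma\kappa(s)\,ds,
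\end{align}
because $\gamma_k\kappa(\gamma_k)\le2\int_{\gamma_{k+1}}^{\gamma_k}\kappa(s)\,ds$ for every $k\ge0$. Together with $r^2\le2\langle w,h\rangle_{\E}$ and $2\kappa(\gamma)r\le r^2/2+2\kappa(\gamma)^2$, this proves \eqref{eq:train}.

\paragraph{Generalization}
We may assume that $\N(\delta)<\infty$. For $f\in\F$ let
\begin{align*}
R(f)=\int\|f-f_\star\|_2\,d\nu,\qquad R_T(f)=\frac1T\sum_{t=0}^{T-1}\|f(x_t)-f_\star(x_t)\|_2 .
\end{align*}
Both are $1$-Lipschitz with respect to $\rho$, and $R(f)=\E R_T(f)$ for fixed $f$. By \eqref{eq:sigmaT}, Lemma~\ref{lem:select} applies to $X_f=R(f)-R_T(f)$ and $V_f=\sigma_T^2$, $f\in\F_\delta$. Therefore
\begin{align*}
\E R(\hat f)\le\E R_T(\hat f)+2\delta+\E X_{\hat f_\delta}\le r+2\delta+\sqrt{2\sigma_T^2\log\N(\delta)},
\end{align*}
where $\E R_T(\hat f)\le r$ by Cauchy--Schwarz. Since $\xi$ is independent of $\hat f$, the left side equals $\E\|\hat f(\xi)-f_\star(\xi)\|_2$. This proves \eqref{eq:gen}.

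\paragraph{Conclusion}
Insert \eqref{eq:train} into \eqref{eq:gen}. In the integral over $(0,\alpha)$, use $\kappa(s)\le\sigma_w\sqrt{d_y}$. For $s\in[\alpha,\gamma]$, use $\kappa(s)\le\sigma_w\sqrt{2\log\N(s)/T}$. The three constants under the square root become $8$, $24\sqrt2<34$ and $48$. \hfill$\blacksquare$

\subsection{Proof of Auxiliary Results}

\paragraph{Proof of Lemma~\ref{lem:select}}
For $\lambda>0$, Jensen's inequality gives
\begin{align*}
\exp\left(\lambda\E X_J-\tfrac{\lambda^2}{2}\E V_J\right)\le\E\exp\left(\lambda X_J-\tfrac{\lambda^2}2V_J\right)\le\sum_{j=1}^M\E\exp\left(\lambda X_j-\tfrac{\lambda^2}2V_j\right)\le M .
\end{align*}
Thus $\E X_J\le\lambda^{-1}\log M+\lambda\E V_J/2$. Take the infimum over $\lambda>0$. \hfill$\blacksquare$

\paragraph{Proof of Lemma~\ref{lem:angle}}
The bound with $d_y$ is Cauchy--Schwarz, since $\|w\|_{\E}\le\sigma_w\sqrt{d_y}$. For the other bound, let $M<\infty$ and write $h=h_J$, where $h_1,\dots,h_M\in\F-\F$ are fixed bounded functions. Set
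\begin{align*}
X_j=\sum_{t=0}^{T-1}\langle w_t,h_j(x_t)\rangle,\qquad V_j=\sigma_w^2\sum_{t=0}^{T-1}\|h_j(x_t)\|_2^2 .
\end{align*}
Then $\exp(\lambda X_j-\lambda^2V_j/2)$ is a product over $t$. Its $t$th factor is $\mathcal F_t$-measurable and has conditional mean at most $1$ given $\mathcal F_{t-1}$, by \eqref{eq:noise} with $v=\lambda h_j(x_t)$. By the tower property the product has mean at most $1$, so Lemma~\ref{lem:select} applies. The claim follows because $\E X_J=T\langle w,h\rangle_{\E}$ and $\E V_J=T\sigma_w^2\|h\|_{\E}^2$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:rates}}

Apply Theorem~\ref{thm:main} with $\alpha=0$, $\gamma=(p\sigma_w^2/T)^{1/(2+q)}$ and $\delta=(p\sigma_T^2)^{1/(2+q)}$. If $\sigma_w$ or $\sigma_T$ vanishes, let the corresponding scale tend to $0$ instead. The expression under the first square root is at most $8\gamma^2+96\gamma^2/(2-q)\le112\gamma^2/(2-q)$. The remaining terms sum to at most $(2+\sqrt2)\delta$. \hfill$\blacksquare$

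\section{Supporting Material for the Examples in Section~\ref{sec:app}}
\label{app:examples}

\paragraph{Proof of the claim in Example~\ref{ex:offset}}
Inequality \eqref{eq:chain} holds for any $\F$-valued random function $\hat f$ with $r<\infty$, since its proof does not use \eqref{eq:lse}. Let $S\subset\F$ be a finite set containing $f_\star$, and choose $\hat f\in S$ so that $h=\hat f-f_\star$ maximizes the sum in the example. The expected maximum is
\begin{align*}
4\langle w,h\rangle_{\E}-r^2\le4\kappa(\gamma)r-r^2+24\sqrt2\int_0^\gamma\kappa(s)\,ds,
\end{align*}
and $4\kappa(\gamma)r-r^2\le4\kappa(\gamma)^2$. Now let $S$ increase to a countable dense subset of $\F$. The claim follows from monotone convergence and the continuity of the sum in $h$. \hfill$\blacksquare$

\paragraph{Proof of the claim in Example~\ref{ex:dudley}}
Let $m$ be the median and let $D=\max_{v\in K}\|v\|_2$. We may assume that $m>0$, so that $D>0$. Take $T=1$ and let $\mathsf X$ be a single point, so that functions are vectors and $\sigma_T=0$. Put
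\begin{align*}
\F=\{0\}\cup(K\times\{D\})\subset\mathbb R^{d+1},\qquad f_\star=0,\qquad w_0=\sigma_w(g,g'),\qquad\sigma_w=D^2/m,
\end{align*}
where $g'$ is a standard Gaussian variable independent of $g$. With probability at least $1/4$, both $\max_{v\in K}\langle g,v\rangle\ge m$ and $g'>0$. On this event some $f\in\F$ satisfies $2\langle w_0,f\rangle>2D^2\ge\|f\|_2^2$, and so fits the data strictly better than $0$. Then $\|\hat f\|_2\ge D$, and hence $\E\|\hat f\|_2\ge D/4$.

Write $\N_K(s)=\N(K,\|\cdot\|_2,s)$. We have $\N(2D)=1$ and $\N(s)\le1+\N_K(s)$. Theorem~\ref{thm:main} with $\alpha=0$, $\gamma=2D$ and $\delta\to0$ therefore gives
\begin{align*}
\frac{D^2}{16}\le48\,\frac{D^2}{m}\int_0^{2D}\sqrt{\log(1+\N_K(s))}\,ds .
\end{align*}
The integrand is nonincreasing, and $\N_K(s)\ge2$ for $s<D/2$. So the integral is at most $4\int_0^{D/2}\sqrt{2\log\N_K(s)}\,ds$, and the claim follows on solving for $m$. \hfill$\blacksquare$

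\end{document}
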